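# The Limits of Calibration by Loss Design for Multi-label Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The question of how much calibration a training loss can guarantee is studied. Strict properness, the usual design criterion, concerns networks that can represent the true posterior. We ask what holds for every network with a linear last layer, at every stationary point of the risk, and answer exactly. For a label, or conjunction of labels, of prevalence $\pi$, the smallest smooth calibration error that a proper loss can guarantee is $\pi(1-\pi)/4$. The lower bound holds under mild regularity conditions, for any number of outputs, any coupling between labels and any deterministic link. For convex losses it holds at global minimizers. The matching upper bound follows from a stronger fact: *over-confidence can be removed entirely by loss design*. We construct a convex, strictly proper loss with $O(\varepsilon^{-3}\log(1/\varepsilon))$ auxiliary outputs whose stationary points have over-confidence at most $\varepsilon$. This holds for every architecture and data distribution, without label independence and at a cost of $O(\varepsilon)$ in accuracy. Polynomially many outputs are shown to be necessary. The error that no loss can remove is therefore under-confidence.

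## 1. Introduction

Deep neural networks (DNNs) often report unreliable probabilities [10], and many training losses have been proposed in response. The problem is acute in multi-label retrieval, where an image is scored by multiplying the estimated probabilities of several tags. Cheng and Vasconcelos [7] showed that the popular asymmetric losses [22] are not strictly proper. They introduced a strictly proper asymmetric (SPA) loss, and a label pair regularizer (LPR) that adds calibration constraints by coupling labels. Both improve calibration in experiments.

This leaves open how far loss design can go. A strictly proper loss identifies the posterior when the network can represent it, but even logistic regression is miscalibrated when it cannot [5]. One would like a loss that calibrates whatever network it trains. Such a loss might couple labels, use auxiliary outputs, or read probabilities through an elaborate link.

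We determine the best guarantee available from all these devices together. The two ways of being miscalibrated turn out to behave differently. A loss can force every network to avoid over-confidence, so that retrieved lists are at least as precise as the network claims. No loss can also prevent under-confidence. For a balanced tag, the unavoidable error is that of a model which reports $3/4$ on every positive image and $1/4$ on every negative one.

The contributions are the following.

- A lower bound of $\pi(1-\pi)/4$ on the worst-case calibration error of proper losses, independent of the number of outputs and of the link (Theorem 1).
- A convex, strictly proper loss with a deterministic link that removes over-confidence for every network (Theorem 2). It matches the lower bound at all prevalences at once (Corollary 1).
- A proof that this requires polynomially many outputs, and that SPA and LPR do not achieve it (Theorem 3).
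- Guarantees for conjunctive retrieval that do not degrade with query length, and a finite-sample version (Corollaries 2 and 3).

## 2. Related Works

**Probability Calibration of DNNs.** Train-time methods change the loss [7, 17], while post-hoc methods refit the predictions [10]. Multi-stage algorithms can calibrate on any distribution [11], even with deterministic predictors [18]. Our lower bound therefore separates fixed losses from general algorithms. Calibration pooled over labels can hide errors on individual labels [12], and our upper bound covers both conventions.

**Calibration from Loss Minimization.** The closest work is that of Błasiok et al. They show that smooth calibration is equivalent to near-optimality under Lipschitz post-processing [5]. They also show that globally optimal networks are multicalibrated at all but a few sizes [3]. These results fix the loss and rely on a model class rich enough to express post-processing. Here the model is arbitrary and the loss is optimized. To our knowledge, neither the optimal guarantee nor a loss that excludes over-confidence for all models was known.

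**Boosting and Forecast Averaging.** Our construction uses the squared-error potential of multicalibration boosting [8, 11]. Its accuracy bound uses the decomposition of [9]. Threshold tests and one-sided tests also appear in omniprediction [2, 19]. Averages of distinct calibrated forecasts are known to be uncalibrated and to lack sharpness [21]. Lemma 2 is a pathwise inequality that gives the error of a sequential average a definite sign at every threshold. Making a recursion convex with rapidly decaying weights parallels Carleman convexification [14]. The lower bounds borrow the use of rare inputs to steer a linear model [15], and a dimension count in the style of [20].

## 3. Towards Optimal Calibration Guarantees

### 3.1. Preliminaries

**Notations.** The Euclidean norm is $|\cdot|$ and the sigmoid is $\sigma$. For a convex function, $\partial$ is the subdifferential. For a $C^1$ function, it is the singleton containing the gradient.

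An input $x$ has labels $y\in\{0,1\}^T$. A *query* $Q=(\mathcal P,\mathcal N)$ is a pair of disjoint sets of desired and undesired labels, not both empty. For $\eta\in[0,1]^T$ let

$$\eta_Q=\prod_{t\in\mathcal P}\eta_t\prod_{t\in\mathcal N}(1-\eta_t).$$

Thus $y_Q$ indicates whether the image matches $Q$. Single labels are special cases. The *prevalence* of $Q$ is $\pi=\mathbb E y_Q$.

A network computes $v(x)=W\phi(x)+b\in\mathbb R^K$, where $\phi$ is any finite-dimensional feature map with $\mathbb E|\phi|<\infty$. It is trained with a loss $L(v,y)$. Its forecast for $Q$ is $g=\psi(v(x))$, where the *link* $\psi:\mathbb R^K\to[0,1]$ is any fixed measurable function.

A data distribution and a network form a *stationary instance* if, for some choice of $s(x,y)\in\partial L(v(x),y)$,

$$\mathbb E[s]=0,\qquad \mathbb E[s\,\phi(x)^\top]=0. \tag{1}$$

Every stationary point of end-to-end training satisfies (1). For convex $L$, condition (1) says that the last layer is globally optimal.

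Let $C_\eta(v)$ be the conditional risk, that is, the mean of $L(v,y)$ for independent labels with marginals $\eta$.

**Definition 1.** A loss is *admissible* if it is convex in $v$ or $C^1$ in $v$, and for every $\eta\in(0,1)^T$,

$$\inf_{s\in\partial C_\eta(v)}\langle s,v\rangle\to\infty\quad\text{as }|v|\to\infty .$$

The pair $(L,\psi)$ is *proper* if $0\in\partial C_\eta(v)$ implies $\psi(v)=\eta_Q$ for all such $\eta$.

A convex loss is admissible whenever each $C_\eta$ has a nonempty bounded set of minimizers. Binary cross-entropy (BCE) and SPA are admissible and proper.

**Definition 2.** Let $\mathcal W$ be the set of 1-Lipschitz functions $[0,1]\to[-1,1]$, and $\mathcal H$ its nondecreasing members. The *calibration error* and the *over-confidence* of $g$ are

$$\mathrm{CE}=\sup_{w\in\mathcal W}\mathbb E[(y_Q-g)w(g)],\qquad \mathrm{OC}=\sup_{h\in\mathcal H}\mathbb E[(g-y_Q)h(g)].$$

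CE is the smooth calibration error [13]. It is equivalent, up to constant factors, to the Wasserstein distance from perfect calibration [4]. OC vanishes exactly when $\mathbb Eg=\pi$ and

$$\mathbb E[y_Q\mathbb 1_{g>\tau}]\ge\mathbb E[g\,\mathbb 1_{g>\tau}]\quad\text{for every }\tau .$$

In that case every list obtained by thresholding $g$ has precision at least its average forecast.

We write $\mathcal E_\pi(L,\psi)$ for the supremum of CE over stationary instances of prevalence $\pi$. Proofs not given in the text are in the Appendix.

### 3.2. A Barrier for Every Loss

**Theorem 1.** *Fix a query, an admissible loss with any number of outputs, and any link.*

*(a) If $(L,\psi)$ is proper, then $\mathcal E_\pi(L,\psi)\ge\pi(1-\pi)/4$ for every $\pi\in(0,1)$.*

*(b) Whether or not it is proper, $\sup_\pi\mathcal E_\pi(L,\psi)\ge1/16$.*

*Both bounds are witnessed by finitely supported instances whose labels are independent given $x$.*

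The proof moves a positive cluster and a negative cluster apart. They receive the same forecast at the start and nearly perfect forecasts at the end. A connected set of stationary points joins the two situations, and somewhere on it the clusters are told apart with only partial confidence. A discontinuous link could jump over that state, so we also show that outputs from the two sides of a jump can be combined in one stationary instance.

The next lemma shows that the barrier is met by any loss that avoids over-confidence.

**Lemma 1.** *Every forecast satisfies $\mathrm{CE}\le\pi(1-\pi)/4+2\,\mathrm{OC}$.*

*Proof.* For $w\in\mathcal W$, the function $h(z)=(z-\pi-w(z))/2$ is in $\mathcal H$, and

$$(y_Q-g)w(g)=(y_Q-g)(g-\pi)+2(g-y_Q)h(g).$$

The first term is at most $(y_Q-\pi)^2/4$. Take expectations. ∎

### 3.3. Averaged Cascade Loss

The construction embeds a sequence of boosting steps in a single convex loss. By Theorem 1, no fixed step of that sequence can always be calibrated. The following inequality shows that the average of the sequence can nevertheless be controlled on one side.

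For $g_1,\dots,g_R\in\mathbb R$, let $n_j=R-j+1$ and

$$z_j=\frac{g_1+\dots+g_{j-1}+n_jg_j}{R}.$$

This is the average that would result if the sequence stopped changing at step $j$. In particular $z_R$ is the average $\bar g$. For a scalar or vector function $h$, define

$$\Lambda_j[h]=\frac{h(z_j)}R+\sum_{i<j}\frac{h(z_j)-h(z_i)}{n_in_{i+1}}. \tag{2}$$

**Lemma 2.** *For every nondecreasing $h:\mathbb R\to\mathbb R$ and every $y\in\mathbb R$,*

$$(y-\bar g)\,h(\bar g)\ \ge\ \sum_{j=1}^R(y-g_j)\,\Lambda_j[h].$$

The test $\Lambda_j[h]$ depends only on $g_1,\dots,g_j$. Step $j$ can therefore use it to improve the forecast, although $\bar g$ is not yet determined.

We give the construction for a *workload* $\omega$, meaning a distribution on queries. Each query has its own link. The quantities $\pi$, CE and OC are then computed with $Q\sim\omega$ drawn independently of the data, and Lemma 1 is unchanged. A point mass recovers the single-query setting.

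**Ingredients.** Fix integers $m,R\ge2$. Let $\beta(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$ and $0\le\beta'\le2$. Define

$$e(z)=\Big(1,\ \tfrac{\beta(mz)}{\sqrt m},\ \tfrac{\beta(mz-1)}{\sqrt m},\ \dots,\ \tfrac{\beta(mz-m+1)}{\sqrt m}\Big),$$

$$c(z)=\int_0^z\beta(mt+1)\,\beta(m-mt+1)\,dt,\qquad \chi(u)=\Big(1-\beta\big(\tfrac{|u|^2-4}{5}\big)\Big)u,$$

$$\rho(u)=\int_0^{|u|}\!\!\int_0^t\big(1-\beta(s-4)\big)\,ds\,dt .$$

The soft clip $c$ is 1-Lipschitz, fixes $[0,1]$, and has range in $[-1/m,1+1/m]$. The cutoff $\chi(u)$ equals $u$ for $|u|\le2$ and vanishes for $|u|\ge3$. The Huber-type function $\rho$ is $C^2$, convex and radial. It equals $|u|^2/2$ for $|u|\le4$, and

$$\min(|u|,4)\le|\nabla\rho(u)|\le\min(|u|,5).$$

**Link.** The output is $v=(u_0,u_1,\dots,u_R)$, with logits $u_0\in\mathbb R^T$ and auxiliary blocks $u_j\in\mathbb R^{2m+2}$. For each query, start from the usual product score $g_1=f:=\sigma(u_0)_Q$ and set

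$$a_j=\Big(\tfrac14e(f),\ \tfrac{\sqrt{Rn_j}}{18}\Lambda_j[e]\Big),\qquad g_{j+1}=c\big(g_j+\langle\chi(u_j),a_j\rangle\big),\qquad j=1,\dots,R. \tag{3}$$

The forecast $g$ is the average $\bar g$ of $g_1,\dots,g_R$, clipped to $[0,1]$. The dependence of these quantities on $Q$ is suppressed.

**Loss.** Let $F_j(v,y)=\mathbb E_{Q\sim\omega}[(y_Q-g_j)a_j]$. The *averaged cascade* (AC) loss is

$$L^{AC}(v,y)=\sum_{t=1}^T\big[\log(1+e^{u_{0,t}})-y_tu_{0,t}\big]+\sum_{j=1}^R\delta^j\Big[\rho(u_j-F_j)-\tfrac12|F_j|^2\Big], \tag{4}$$

where $\delta=\delta(T,m,R)>0$ is specified in Appendix C. The first sum is BCE. Like BCE, the whole loss depends only on one example's outputs and labels.

**Theorem 2.** *Let $\varepsilon=2/m+51\sqrt{(1+\ln R)/R}$. The AC loss is $C^2$, Lipschitz and convex in $v$. For each $\eta\in(0,1)^T$, its conditional risk has a unique minimizer, and the forecast there is $\eta_Q$ for every $Q$. At every stationary instance, with arbitrary dependence between labels, the following hold.*

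*(a) $\mathrm{OC}\le\varepsilon$, and hence $\mathrm{CE}\le\pi(1-\pi)/4+2\varepsilon$.*

*(b) Let $\ell$ be any proper binary loss with $\ell(\cdot,0)-\ell(\cdot,1)\in\mathcal W$. For every $A$-Lipschitz recalibration $\kappa:[0,1]\to[0,1]$ with $A\ge1$,*

$$\mathbb E\,\ell(g,y_Q)\le\mathbb E\,\ell(\kappa(f),y_Q)+(1+A)\varepsilon .$$

*(c) The BCE risk of $u_0$ is within $\varepsilon$ of the infimum over linear heads on the same features.*

A target $\varepsilon$ is reached with $K=T+R(2m+2)=T+O(\varepsilon^{-3}\log(1/\varepsilon))$ outputs. Parts (b) and (c) show that over-confidence is not avoided by making uninformative forecasts. The forecast competes with recalibrations of a near-optimal BCE head, under symmetric and asymmetric losses alike. Combining Theorems 1 and 2 gives the exact limit of loss design.

**Corollary 1.** *For every query and every $\pi\in(0,1)$,*

$$\inf_{(L,\psi)\ \text{admissible and proper}}\mathcal E_\pi(L,\psi)=\frac{\pi(1-\pi)}4 .$$

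*One sequence of convex, strictly proper losses approaches the infimum uniformly in $\pi$. Over all admissible losses and all links, $\inf\sup_\pi\mathcal E_\pi=1/16$.*

### 3.4. Necessity of Auxiliary Outputs

**Theorem 3.** *For every query, every admissible loss with $K$ outputs and every link, the supremum of $\mathrm{OC}$ over stationary instances is at least $1/(2048\,K(K+1))$.*

Over-confidence $\varepsilon$ thus requires $K=\Omega(\varepsilon^{-1/2})$.

For BCE, SPA and SPA+LPR, the bound does not improve with $T$. Take a hard instance with $T=K=1$, and split each input according to its label, so that labels are deterministic. Then copy the label and the output $T$ times. LPR involves only pairs of labels that disagree, so it vanishes identically and the instance remains stationary. The same reduction applies to Theorem 1. Table 1 collects the results.

| Loss | Outputs | Worst-case OC | Worst-case CE |
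|---|---|---|---|
| BCE, SPA, SPA+LPR | $T$ | $\ge2^{-12}$ | $\ge\pi(1-\pi)/4$ |
| Any admissible proper loss | $K$ | $\Omega(K^{-2})$ | $\ge\pi(1-\pi)/4$ |
| AC | $T+O(\varepsilon^{-3}\log\frac1\varepsilon)$ | $\le\varepsilon$ | $\le\pi(1-\pi)/4+2\varepsilon$ |

Table 1. Guarantees for a given label. CE is at prevalence $\pi$, and OC is over all prevalences.

## 4. Multi-label Image Retrieval

The product score of [7] can be badly over-confident even when each tag is perfectly calibrated. Suppose that every image lacks exactly one of $k$ tags, chosen uniformly, and that the features do not reveal which. A separable strictly proper loss correctly reports $1-1/k$ for each tag. The conjunction of all $k$ tags never occurs, yet its score tends to $1/e$.

Theorem 2 removes this failure. For any workload of queries, of any lengths, the pooled forecasts have $\mathrm{OC}\le\varepsilon$. The number of auxiliary outputs depends only on $\varepsilon$. Queries can also be protected individually.

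**Corollary 2.** *For any family $\mathcal Q$ of queries, there is a convex, strictly proper loss with $T+O(|\mathcal Q|\varepsilon^{-3}\log(1/\varepsilon))$ outputs such that Theorem 2(a)–(c) hold for each $Q\in\mathcal Q$ separately, at every stationary instance.*

By Theorem 1, this one loss is within $2\varepsilon$ of optimal for every query in $\mathcal Q$. Since Theorem 2 holds for every distribution, it also applies to a training set.

**Corollary 3.** *Fix $Q\in\mathcal Q$ and a class of networks whose forecasts for $Q$ have pseudo-dimension $D\ge1$. With probability at least $1-\gamma$ over $n$ i.i.d. examples, every network in the class that is stationary for the empirical risk of the loss of Corollary 2 has population over-confidence*

$$\mathrm{OC}\le\varepsilon+O\Big(\sqrt{(D+\log(1/\gamma))/n}\Big).$$

For a last layer trained on fixed features, $D$ is polynomial in $K$ and the feature dimension [1, Theorem 8.14]. It does not depend on $\delta$.

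## 5. Conclusion

We determined the best calibration guarantee that a training loss can give for arbitrary networks. Its value is $\pi(1-\pi)/4$, and convex losses approach it by eliminating over-confidence.

The results have several limits. The weights $\delta^j$ are exponentially small, so the AC loss establishes what is achievable and is not yet a practical method. The optimal number of outputs lies between about $\varepsilon^{-1/2}$ and $\varepsilon^{-3}$. Theorem 1 concerns one query, a per-example loss and a deterministic link. For non-convex losses, the stationary point that it finds may be a saddle. Whether a well-conditioned convex loss can eliminate over-confidence remains open.

## Appendix

### A. Proof of Theorem 1

We use the theorem of Browder [6], in the set-valued form of Mas-Colell [16].

> Let $X\subset\mathbb R^N$ be nonempty, compact and convex. Let $\Gamma:[0,1]\times X\rightrightarrows X$ have a closed graph and nonempty convex values. Then $\{(d,z):z\in\Gamma(d,z)\}$ contains a connected set that meets both $d=0$ and $d=1$.

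**Atoms.** Fix $\pi\in(0,1)$ and a small $\alpha>0$. Choose $\eta^\pm\in(0,1)^T$ with $\eta^-_Q=\alpha$ and $\eta^+_Q=1-\alpha$. Write $C^\pm=C_{\eta^\pm}$. The maps $\partial C^\pm$ are locally bounded, with closed graphs and nonempty convex values.

An *atom* is a triple $(\pm,v,s)$ with $s\in\partial C^\pm(v)$. Its *moment* is the matrix $s\,(1,v^\top)\in\mathbb R^{K\times(K+1)}$. A finite mixture of atoms is *balanced* if its mean moment is zero.

Every balanced mixture gives a stationary instance. The inputs are the atoms, the labels are independent with marginals $\eta^\pm$, and $\phi=v$, $W=I$, $b=0$. By the sum rule, $s$ is the conditional mean of a selection from $\partial L(v,y)$, so (1) holds.

**Step 1: a miscalibrated configuration.** Consider the *ideal law* under which $(g,y_Q)=(g^-,0)$ with probability $1-\pi$ and $(g,y_Q)=(g^+,1)$ with probability $\pi$. Put

$$p=g^-/\pi,\qquad q=(1-g^+)/(1-\pi).$$

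Call $(g^-,g^+)$ *split* if $\min(p,q)\le\frac12\le\max(p,q)$. We claim that the ideal law of a split pair has $\mathrm{CE}\ge\pi(1-\pi)/4$. Note that

$$1-|g^+-g^-|\le1-g^++g^-=\pi p+(1-\pi)q\le\max(p,q).$$

If $p\le\frac12\le q$, the test $w(z)=1-|z-g^+|$ gives

$$\pi(1-\pi)\big[q-p(1-|g^+-g^-|)\big]\ge\pi(1-\pi)\,q(1-p)\ge\pi(1-\pi)/4 .$$

If $q\le\frac12\le p$, the test $w(z)=|z-g^-|-1$ gives at least $\pi(1-\pi)\,p(1-q)$ in the same way. This proves the claim.

**Step 2: a connected family of stationary points.** For $d\in[0,1]$, take four inputs with signs $(-,+,-,+)$, positions $(x_i)=(-d,d,-1,1)$ and masses

$$(\mu_i)=\big((1-\alpha)(1-\pi),\ (1-\alpha)\pi,\ \alpha(1-\pi),\ \alpha\pi\big).$$

Let $C_i$ be the conditional risk for the sign of input $i$. For $\theta=(\theta_0,\theta_1)\in\mathbb R^{2K}$ and $s=(s_1,\dots,s_4)$, put

$$v_i=\theta_0+x_i\theta_1,\qquad G=\sum_i\mu_i(s_i,\ x_is_i).$$

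Suppose $s_i\in\partial C_i(v_i)$ for all $i$. By admissibility, each term of $\langle G,\theta\rangle=\sum_i\mu_i\langle s_i,v_i\rangle$ is bounded below and tends to infinity with $|v_i|$. Also $|v_3|^2+|v_4|^2=2|\theta|^2$. Hence $\langle G,\theta\rangle>0$ on the boundary of a large closed ball $\Theta$ centered at $0$, uniformly in $d$.

Let $S$ be a closed ball containing every $\partial C_i(v_i)$ with $\theta\in\Theta$ and $d\in[0,1]$. Apply the quoted theorem on $\Theta\times S^4$ to

$$\Gamma(d,\theta,s)=\{\mathrm{Proj}_\Theta(\theta-G)\}\times\prod_i\partial C_i(v_i).$$

This gives a connected set $Z$ of fixed points that meets $d=0$ and $d=1$. A fixed point with $\theta$ on the boundary would have $\langle G,\theta\rangle\le0$, which is excluded. So $G=0$ throughout $Z$. Since $v_i$ is affine in $x_i$, the four atoms at each point of $Z$ form a balanced mixture.

At each point of $Z$, define $p,q$ from $g^-=\psi(v_1)$ and $g^+=\psi(v_2)$. Let

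$$Z_<=\{p<\tfrac12,\ q<\tfrac12\},\qquad Z_>=\{p>\tfrac12,\ q>\tfrac12\}.$$

At $d=0$ we have $v_1=v_2$. Then $\pi p+(1-\pi)q=1$, so the point is not in $Z_<$.

At $d=1$ we have $v_1=v_3$ and $v_2=v_4$. The equation $G=0$ gives $\mu_1s_1+\mu_3s_3=\mu_2s_2+\mu_4s_4=0$. The sets $\partial C^\pm(v)$ are convex, so

$$0\in\partial C^-(v_1),\qquad 0\in\partial C^+(v_2). \tag{5}$$

Properness gives $p=\alpha/\pi$ and $q=\alpha/(1-\pi)$. For small $\alpha$, this point is in $Z_<$.

**Step 3: crossing a jump.** If some point of $Z$ is split, take its balanced mixture and go to Step 4. Otherwise $Z_<$ and $Z_>$ partition $Z$ into two nonempty sets. By connectedness, some point $z$ of one is a limit of points $z_n$ of the other.

Take the mixture at $z$ and replace its second atom by the second atom of $z_n$. The first two atoms now give a split pair. The mean moment $E_n$ of this mixture tends to zero, because both $v_2$ and $s_2$ converge.

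It remains to restore balance. Let $\mathcal K$ be the convex cone generated by the moments of all atoms at all points of $Z$. The negative of each generator is a nonnegative combination of the other three moments at the same point. Hence $\mathcal K$ is a linear subspace, and it contains $E_n$.

Fix a basis of $\mathcal K$. Write each basis vector, and its negative, as a finite nonnegative combination of generators. Then $-E_n$ is a finite nonnegative combination of generators with total weight $O(|E_n|)$. Add those atoms and normalize. The result is balanced, and the added mass is below $\alpha$ for large $n$.

**Step 4: conclusion.** In both cases we have a balanced mixture whose law of $(g,y_Q)$ is within total variation $3\alpha$ of the ideal law of a split pair. By (5), there are atoms of both signs with zero moment. Mixing in one of them with weight $O_\pi(\alpha)$ makes the prevalence exactly $\pi$ and preserves balance.

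The integrands defining CE are bounded by one in absolute value. Therefore $\mathrm{CE}\ge\pi(1-\pi)/4-O_\pi(\alpha)$. Letting $\alpha\to0$ proves (a).

For (b), take $\pi=\frac12$. Properness was used only to place a point with $d=1$ in $Z_<$. If that point is not in $Z_<$, then $\psi(v_1)\ge\frac14$ or $\psi(v_2)\le\frac34$. By (5), the corresponding atom with $s=0$ is balanced by itself. A constant test gives it $\mathrm{CE}\ge\frac14-\alpha$. ∎

### B. Proof of Lemma 2

Let $G_j=(g_j+\dots+g_R)/n_j$ and $G_{R+1}=y$, so that $G_1=\bar g$. For $j<R$,

$$G_{j+1}-G_j=\frac{G_{j+1}-g_j}{n_j},\qquad \bar g-z_j=\frac{n_{j+1}}R\,(G_{j+1}-g_j).$$

These have the same sign. Since $h$ is nondecreasing,

$$(G_{j+1}-G_j)h(\bar g)\ge(G_{j+1}-G_j)h(z_j).$$

This also holds for $j=R$, because $z_R=\bar g$. Put $h_i=h(z_i)$ and $h_0=0$. Summing over $j$, and then summing by parts,

$$(y-\bar g)h(\bar g)\ge\sum_{i=1}^R(y-G_i)(h_i-h_{i-1})=\sum_{j=1}^R(y-g_j)\sum_{i\le j}\frac{h_i-h_{i-1}}{n_i}.$$

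The inner sum is $h_j/n_j-\sum_{i<j}h_i/(n_in_{i+1})$. This equals $\Lambda_j[h]$, because $\sum_{i<j}1/(n_in_{i+1})=1/n_j-1/R$. ∎

### C. Proof of Theorem 2

**Step 1: the tests are bounded.** Clearly $|e(z)|^2\le2$. The functions $\beta(mz-k)$ take values in $[0,1]$ and increase on disjoint intervals, with slope at most $2m$. Hence

$$|e(z)-e(z')|^2\le\frac1m\sum_{k=0}^{m-1}|\beta(mz-k)-\beta(mz'-k)|\le2|z-z'|.$$

All $g_j$ lie in $[-\frac12,\frac32]$. For $i<j$ we have $R(z_j-z_i)=\sum_{i<l<j}(g_l-g_i)+n_j(g_j-g_i)$, so $|z_j-z_i|\le2n_{i+1}/R$. Using $\frac1{(n+1)\sqrt n}\le\frac2{\sqrt n}-\frac2{\sqrt{n+1}}$ in (2),

$$|\Lambda_j[e]|\le\frac{\sqrt2}R+\frac2{\sqrt R}\sum_{n\ge n_j}\frac1{(n+1)\sqrt n}\le\frac6{\sqrt{Rn_j}} .$$

Thus $|a_j|^2\le\frac18+\frac19<\frac14$, and $|F_j|\le1$.

**Step 2: convexity.** Fix $v$, $y$ and a direction $\xi=(\xi_0,\dots,\xi_R)$. Dots denote derivatives along $\xi$. Put

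$$N_0=\sum_t\sigma'(u_{0,t})\,\xi_{0,t}^2,\qquad N_i=\mathbb 1_{|u_i|\le3}\,|\xi_i|^2\quad(i\ge1).$$

By (3), $F_j$ is a $C^2$ function of $(\sigma(u_0),\chi(u_1),\dots,\chi(u_{j-1}))$, and this argument stays in a compact set. We have $(\sigma')^2\le\sigma'$ and $|\sigma''|\le\sigma'$. The first two derivatives of $\chi$ are bounded and vanish for $|u|>3$. The chain rule therefore gives a constant $M=M(T,m,R)\ge1$ such that, for all $v,y,\xi,j$ and $\omega$,

$$|\dot F_j|^2+|\ddot F_j|\le M\sum_{i<j}N_i. \tag{6}$$

Set $\delta=1/(72MR)$. Write $P_j=\rho(u_j-F_j)-\frac12|F_j|^2$ and $r_j=\nabla\rho(u_j-F_j)$. Then

$$\ddot P_j=(\xi_j-\dot F_j)^\top\nabla^2\rho(u_j-F_j)\,(\xi_j-\dot F_j)-|\dot F_j|^2-\langle r_j+F_j,\ddot F_j\rangle .$$

The Hessian of $\rho$ is positive semidefinite, and here it is the identity if $|u_j|\le3$. So the first term is at least $N_j/2-|\dot F_j|^2$. Since $|r_j+F_j|\le6$, inequality (6) gives $\ddot P_j\ge N_j/2-6M\sum_{i<j}N_i$. The BCE term has second derivative $N_0$. Therefore

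$$\ddot L^{AC}\ge\sum_{i=0}^R\delta^i\big(\tfrac12-12M\delta\big)N_i\ge\frac14\sum_{i=0}^R\delta^iN_i\ge0. \tag{7}$$

The loss is thus convex, and (6) shows that its gradient is bounded.

For $j>i\ge1$, inequality (6) also gives $|\nabla_{u_i}P_j|\le6M\,\mathbb 1_{|u_i|\le3}$. Hence

$$\nabla_{u_i}L^{AC}=\delta^i(r_i+k_i),\qquad |k_i|\le12M\delta\,\mathbb 1_{|u_i|\le3}=\frac{\mathbb 1_{|u_i|\le3}}{6R}. \tag{8}$$

**Step 3: strict properness.** Let $v^*=(\sigma^{-1}(\eta),0,\dots,0)$. At $v^*$, every $g_j$ equals $\eta_Q$. The $a_j$ do not depend on $y$, so each $F_j$ has mean zero under independent labels with marginals $\eta$.

Near $v^*$ we have $P_j=\frac12|u_j|^2-\langle u_j,F_j\rangle$. It follows that $\nabla C_\eta(v^*)=0$. By (7), the Hessian is positive definite at $v^*$. So $v^*$ is the unique minimizer, and the loss is admissible and proper.

**Step 4: a pointwise inequality.** For any $u$ and any $|F|\le1$, with $r=\nabla\rho(u-F)$, we claim that

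$$|F+r|^2\le2\langle\chi(u),F\rangle-|\chi(u)|^2+2\langle r,u\rangle. \tag{9}$$

If $|u|\le3$, then $r=u-F$ and $\chi(u)=\lambda u$ with $\lambda\in[0,1]$. The right side minus the left side is

$$(1-\lambda)\big[(1+\lambda)|u|^2-2\langle u,F\rangle\big].$$

This is nonnegative, because $\lambda=1$ or $|u|\ge2$.

If $|u|>3$, then $\chi(u)=0$, $|r|\ge2$ and $\langle r,u-F\rangle\ge|r|^2$. The difference is then at least $|r|^2-|F|^2\ge0$.

**Step 5: the residual correlations are small.** For (a) and (b), we use only the following consequence of (1). For all $j\ge1$,

$$\big|\mathbb E\,\nabla_{u_j}L^{AC}\big|\le\frac{\delta^j}{6R},\qquad \mathbb E\,\langle\nabla_{u_j}L^{AC},u_j\rangle\le\frac{\delta^j}{2R}. \tag{10}$$

At a stationary instance both left sides are zero, since $u_j$ is affine in $\phi$. From (8) and (10),

$$|\mathbb Er_j|\le\frac1{3R},\qquad \mathbb E\langle r_j,u_j\rangle\le\frac1R .$$

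Let $B_j=\mathbb E(y_Q-g_j)^2$. The map $c$ is 1-Lipschitz and fixes $y_Q$, and $|a_j|\le1$. So (3) gives

$$B_j-B_{j+1}\ge\mathbb E\big[2\langle\chi(u_j),F_j\rangle-|\chi(u_j)|^2\big].$$

Together with (9), this yields $\sum_j\mathbb E|F_j+r_j|^2\le B_1+2\le3$. By Jensen's inequality and the triangle inequality,

$$\Big(\sum_{j=1}^R|\mathbb EF_j|^2\Big)^{1/2}\le\sqrt3+\frac1{3\sqrt R}\le2. \tag{11}$$

**Step 6: over-confidence.** For $w\in\mathcal W$, let $\tilde w=\langle\nu,e\rangle$, where

$$\nu_0=w(0),\qquad \nu_k=\sqrt m\,\big(w(\tfrac km)-w(\tfrac{k-1}m)\big)\quad(1\le k\le m).$$

Then $|\nu|\le\sqrt2$. On each grid interval, $\tilde w$ moves monotonically between the values of $w$ at the endpoints. It is constant on $(-\infty,0]$ and on $[1,\infty)$. Hence $|\tilde w|\le1$, and $|w-\tilde w|\le1/m$ on $[0,1]$. Moreover $\tilde w$ is nondecreasing whenever $w$ is. Finally, $\tilde w(g)=\tilde w(\bar g)$ and $|g-\bar g|\le1/m$.

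For $h\in\mathcal H$, apply Lemma 2 to $\tilde h$. Then use (3), the Cauchy–Schwarz inequality and (11):

$$\begin{aligned}
\mathbb E[(g-y_Q)h(g)]&\le\frac2m+\mathbb E[(\bar g-y_Q)\tilde h(\bar g)]\\
&\le\frac2m-\sum_j\big\langle\nu,\ \mathbb E[(y_Q-g_j)\Lambda_j[e]]\big\rangle\\
&\le\frac2m+18\sqrt2\sum_j\frac{|\mathbb EF_j|}{\sqrt{Rn_j}}
\ \le\ \frac2m+36\sqrt2\,\sqrt{\frac{1+\ln R}R}\ \le\ \varepsilon .
\end{aligned}$$

With Lemma 1, this proves (a).

**Step 7: accuracy.** The first block of $a_j$ gives, in the same way, for every $w\in\mathcal W$,

$$\big|\mathbb E[(y_Q-g)w(f)]\big|\le\frac2m+\frac{4\sqrt2}R\sum_j|\mathbb EF_j|\le\frac2m+\frac{8\sqrt2}{\sqrt R}\le\varepsilon. \tag{12}$$

Let $h=\ell(\cdot,0)-\ell(\cdot,1)$. Properness of $\ell$ says that

$$\ell(z',0)-z'h(z')\le\ell(z,0)-z'h(z)\qquad\text{for all }z,z'\in[0,1].$$

Adding this to the same inequality with $z,z'$ exchanged shows that $h$ is nondecreasing, so $h\in\mathcal H$. Taking $z'=g$ and $z=\kappa(f)$ gives

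$$\ell(g,y_Q)-\ell(\kappa(f),y_Q)\le(g-y_Q)h(g)+(y_Q-g)h(\kappa(f)).$$

Since $(h\circ\kappa)/A\in\mathcal W$, part (a) and (12) prove (b).

For (c), convexity makes a stationary last layer globally optimal. Compare it with a last layer that has arbitrary logits and $u_1=\dots=u_R=0$, for which every $P_j$ vanishes. Since $P_j\ge-\frac12$ always, the excess BCE risk is at most $\frac12\sum_j\delta^j\le\delta\le\varepsilon$. ∎

**Remark.** As with BCE, the risk may have no minimizer on separable data. Adding weight decay $\frac\lambda2|(W,b)|^2$ always produces one. At that minimizer, the second expression in (10) is nonpositive and the first is at most $\sqrt{2\lambda(T+1)}$. So (a) and (b) hold there for all $\lambda$ below a threshold that is independent of the data and the features.

### D. Proof of Theorem 3

Use the atoms of Appendix A with $\alpha=\frac14$. Let $n=2K(K+1)$, and let $\gamma$ be the supremum of OC over stationary instances. We may assume $\gamma\le1/(16n)$, since otherwise there is nothing to prove.

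For $i=1,\dots,n$, let $\lambda_i=\frac14+\frac i{2n}$. Minimize $(1-\lambda_i)C^-+\lambda_iC^+$ over a large ball. By admissibility, the minimum is attained at an interior point $v_i$. So there are $s_i^\pm\in\partial C^\pm(v_i)$ with

$$(1-\lambda_i)s_i^-+\lambda_is_i^+=0 .$$

These two atoms form a balanced mixture, with prevalence $\pi_i=\frac14+\frac{\lambda_i}2$ and constant forecast $g_i=\psi(v_i)$. Constant tests give $|g_i-\pi_i|\le\gamma$. Hence $g_{i+1}-g_i\ge1/(8n)$.

Consider the polytope of $t\in[-\frac14,\frac14]^n$ satisfying

$$\sum_it_i\,(s_i^+-s_i^-)(1,v_i^\top)=0 .$$

There are $n/2$ equations, so a vertex $t$ has at least $n/2$ coordinates equal to $\pm\frac14$. Give each $v_i$ mass $1/n$, and put a fraction $\lambda_i+t_i$ of it on the positive atom. This mixture is balanced, and so is the one obtained from $-t$. The match rate at $v_i$ is $\pi_i\pm t_i/2$ in the two mixtures. Both have $\mathrm{OC}\le\gamma$, and $|g_i-\pi_i|\le\gamma$, so

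$$\Big|\frac1{2n}\sum_it_ih(g_i)\Big|\le2\gamma\qquad\text{for all }h\in\mathcal H .$$

By the spacing of the $g_i$, there is $w\in\mathcal W$ with $w(g_i)=\operatorname{sign}(t_i)/(16n)$. It is the difference of $(z+w(z))/2$ and $(z-w(z))/2$, which are both in $\mathcal H$. Therefore

$$4\gamma\ge\frac1{2n}\sum_it_iw(g_i)\ge\frac1{256n},$$

and $\gamma\ge1/(2048\,K(K+1))$. ∎

### E. Proofs of Corollaries 2 and 3

For Corollary 2, take one AC loss for each $Q\in\mathcal Q$, with $\omega$ the point mass at $Q$. Let these losses share $u_0$ and have separate auxiliary blocks, and average them. The average is convex. Its conditional risk is uniquely minimized by the true logits and zero auxiliary outputs, since this holds for each summand in its own variables.

The blocks of $Q$ occur in only one summand. So (1) implies (10) for that summand, which gives (a) and (b). The proof of (c) is unchanged. ∎

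For Corollary 3, the empirical over-confidence is at most $\varepsilon$ by Corollary 2. For $h\in\mathcal H$ and $i\in\{0,1\}$, the function $H_i(z)=(z-i)h(z)$ is 2-Lipschitz and bounded by one, and

$$H_i(g)=H_i(0)+\int_0^1H_i'(\tau)\,\mathbb 1_{g>\tau}\,d\tau .$$

The empirical and population values of OC therefore differ by at most a constant times the largest deviation in the probabilities of the events $\{y_Q=i\}$ and $\{y_Q=i,\ g>\tau\}$. Over all networks in the class and all $\tau$, these events have VC dimension $O(D)$. For such a class, the largest deviation is $O(\sqrt{(D+\log(1/\gamma))/n})$ with probability at least $1-\gamma$ [1]. ∎

## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

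[3] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. In *ITCS*, 2024.

[4] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. A unifying theory of distance from calibration. In *STOC*, 2023.

[5] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? In *NeurIPS*, 2023.

[6] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4:183–191, 1960.

[7] J. Cheng and N. Vasconcelos. Towards calibrated multi-label deep neural networks. In *CVPR*, 2024.

[8] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. In *ICML*, 2023.

[9] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *ITCS*, 2023.

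[10] C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. In *ICML*, 2017.

[11] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[12] S. Henning, G. Hofmann, A. Schulte, A. Fraser, and A. Friedrich. How to estimate whether you have found several needles in a haystack: Measuring calibration in multi-label text classification. arXiv:2609.26468, 2026.

[13] S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 74(1):115–130, 2008.

[14] M. V. Klibanov. Global convexity in a three-dimensional inverse acoustic problem. *SIAM Journal on Mathematical Analysis*, 28(6):1371–1388, 1997.

[15] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

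[16] A. Mas-Colell. A note on a theorem of F. Browder. *Mathematical Programming*, 6:229–233, 1974.

[17] J. Mukhoti, V. Kulharia, A. Sanyal, S. Golodetz, P. Torr, and P. Dokania. Calibrating deep neural networks using focal loss. In *NeurIPS*, 2020.

[18] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[19] P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

[20] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

[21] R. Ranjan and T. Gneiting. Combining probability forecasts. *Journal of the Royal Statistical Society B*, 72(1):71–91, 2010.

[22] T. Ridnik, E. Ben-Baruch, N. Zamir, A. Noy, I. Friedman, M. Protter, and L. Zelnik-Manor. Asymmetric loss for multi-label classification. In *ICCV*, 2021.
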